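# Multiplier selection and strong convergence for the accelerated linearized ADMM with Nesterov extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated linearized alternating direction methods of multipliers (ADMMs) of He, Huang and Fang solve two-block composite convex problems with one strongly convex block at the non-ergodic rate $\mathcal O(1/k^2)$. They form two families, built on Nesterov's first and second schemes, with identical rate bounds. In this paper, we ask which Lagrange multiplier they compute. Working in Hilbert spaces, we prove that the multipliers of the first family with Nesterov's rule converge strongly to the multiplier nearest to a point fixed by the initialization, although the method has no Tikhonov or Halpern term. This holds when the first constraint operator is bounded below, under a growth condition in finite dimensions, or for every problem once a vanishing proximal term is added. Strong convergence is guaranteed exactly when the extrapolation parameters obey Nesterov's rule up to summable defects. It can fail for the noncritical Chambolle–Dossal rules, and for the second family under every rule. We also find the exact leading terms of the feasibility violation and the objective residual, and a rate of convergence to the selected multiplier.

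## 1 Introduction

### 1.1 Problem formulation and motivation

Let $\mathcal X,\mathcal Y,\mathcal H$ be real Hilbert spaces. We study the problem
$$\min_{x\in\mathcal X,\;y\in\mathcal Y}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b,\tag{1}$$
where $A:\mathcal X\to\mathcal H$ and $B:\mathcal Y\to\mathcal H$ are bounded linear operators. Both $f=f_1+f_2$ and $g=g_1+g_2$ are sums of a possibly nonsmooth and a smooth convex function, and $g_1$ is strongly convex.

He, Huang and Fang [1] proposed two families of accelerated linearized ADMMs for (1). The first extends Nesterov's first scheme, that is, FISTA [2, 3]. The second extends Nesterov's second scheme [4]. Both use a nondecreasing sequence $t_k\ge1$ with
$$t_{k+1}^2\le t_k^2+t_{k+1}.\tag{2}$$
Equality in (2) is *Nesterov's rule*. We measure the departure from it by the *defects*
$$a_k=1-\frac{t_{k+1}(t_{k+1}-1)}{t_k^2}\in[0,1].\tag{3}$$
In [1] the two families share one energy sequence and the same $\mathcal O(1/t_k^2)$ bounds, and the multipliers $\lambda_k$ are only shown to be bounded. For nonsmooth objectives, however, the set $\Lambda$ of Lagrange multipliers can be a large convex set. It is natural to ask whether $\lambda_k$ converges, to which point of $\Lambda$, and whether the answer depends on the family or on $t_k$.

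For unconstrained problems, weak convergence of FISTA was proved by Chambolle and Dossal [5] for noncritical rules. Nesterov's rule was settled by Jang and Ryu [6] and by Boţ, Fadili and Nguyen [7]. Bauschke and Tung [8] showed that no choice of nonnegative momentum coefficients guarantees strong convergence. The limit has been identified in the affine-quadratic case [9].

For accelerated augmented Lagrangian methods (ALMs), Boţ, Csetnek and Nguyen [10] proved weak convergence for smooth objectives and noncritical rules. He, Huang, Xiao and Fang [11] covered the critical rule for differentiable objectives in finite dimensions, and obtained $o(1/k^2)$ rates for noncritical rules. In these settings $\Lambda$ is an affine subspace orthogonal to all multiplier updates, so no selection question arises. He [12] proved convergence for inequality constraints with noncritical parameters. Condat, Sadiev and Richtárik [13] obtained strong dual convergence for an accelerated splitting method when the dual problem is strongly convex.

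A prescribed solution is usually selected by adding a Halpern anchor [14, 15] or a Tikhonov term [16, 17]. Two results suggest that momentum alone may select. Halpern's fixed-point iteration can be written in Nesterov form [18], and Nesterov's method applied to a function unbounded below finds a minimum-norm point in the dual space [19].

Our starting point is an identity between $\lambda_k$ and the constraint residual. Versions of it are used to bound the feasibility violation in [1, 20, 21]. It relates these methods to single-loop quadratic penalty methods such as [22]. It is classical that the multiplier estimates of the *exactly solved* penalty problems converge to the nearest multiplier. The identity alone does not give this conclusion here. Only one alternating step is made per penalty value, and the known bounds leave an error of order one in the multiplier. In fact, the second family satisfies the same identity, and we show that it does not select.

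### 1.2 Notations and assumption

We write $z=(x,y)$ and
$$F(z)=f(x)+g(y),\qquad r(z)=Ax+By-b,\qquad \mathcal L(z,\lambda)=F(z)+\langle\lambda,r(z)\rangle .$$
The optimal value is $F^*$ and the dual function is $d(\lambda)=\inf_z\mathcal L(z,\lambda)$. We put $\Delta w_k=w_{k+1}-w_k$ and $\|w\|_M^2=\langle Mw,w\rangle$. The letter $C$ denotes constants that may change from line to line. **In formulas concerning iteration $k$, we abbreviate $t=t_{k+1}$.**

**Assumption 1.** The functions $f_1,g_1$ are proper, lower semicontinuous and convex, and $g_1$ is $\mu$-strongly convex with $\mu>0$. The functions $f_2,g_2$ are convex, with gradients that are Lipschitz with constants $L_f,L_g>0$. The set $\Omega$ of saddle points of $\mathcal L$ is nonempty.

Then $\Omega=X^*\times\{y^*\}\times\Lambda$, where $\Lambda=\{\lambda:d(\lambda)=F^*\}$ is closed and convex. For a fixed $(z^*,\lambda^*)\in\Omega$, the Lagrangian residual satisfies
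$$G(z):=\mathcal L(z,\lambda^*)-F^*\ge\frac\mu2\|y-y^*\|^2 .\tag{4}$$
We often use the identity
$$2\langle w,w-w'\rangle=\|w\|^2-\|w'\|^2+\|w-w'\|^2.\tag{5}$$

### 1.3 Main contributions

- We show that the first family carries a hidden anchor $c_k=\lambda_k-\gamma t_k^2r(z_k)$, where $\gamma$ is the dual step parameter. If $\sum a_k<\infty$, then $c_k$ tends to a point $c$ and $\lambda_k\to\operatorname{proj}_\Lambda c$ strongly, under any one of the conditions (H1)–(H3) below (Theorem 1). Under Nesterov's rule $c=c_1$, so the user can prescribe it. We also find the limits of $k^2r(z_k)$ and $k^2(F(z_k)-F^*)$.

- Under Nesterov's rule with $A$ bounded below, the energy decays at the same polynomial rate as the error of the exactly solved penalty problems, up to an explicit exponent (Theorem 2). For piecewise linear-quadratic problems and suitable parameters, the Lagrangian residual at the selected multiplier is $\mathcal O(k^{-4+\delta})$ for every $\delta>0$.

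- If $\sum a_k=\infty$, or if the second family is used with any rule, the multipliers can fail to converge strongly, even when $A=\mathrm{Id}$ and the saddle point is unique (Theorem 3).

To our knowledge, neither the selection property nor the summability criterion has been established before for an accelerated ADMM or ALM.

### 1.4 Outlines

Section 2 proves selection and rates for the first family. Section 3 constructs the counterexamples. Section 4 applies the results to the standard extrapolation rules, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Multiplier Selection by Nesterov's First Scheme

### 2.1 Formulation of algorithm

Let $\alpha,\beta,\gamma>0$ and $\theta\ge0$. We treat the two variants of [1] together by setting
$$M=\beta^{-1}\mathrm{Id}+\gamma B^*B\quad\text{(variant I)},\qquad M=\beta^{-1}\mathrm{Id}\quad\text{(variant II)}.$$

**Algorithm 1 (Nesterov's first scheme).** Choose $z_0=z_1=(u_1,v_1)\in\operatorname{dom}F$ and $\lambda_1\in\mathcal H$. For $k=1,2,\dots$, compute
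$$\begin{aligned}
(\bar x_k,\bar y_k)&=z_k+\tfrac{t_k-1}{t}(z_k-z_{k-1}),\\
x_{k+1}&=\arg\min_x\Big\{f_1(x)+\langle A^*\lambda_k+\nabla f_2(\bar x_k),x\rangle+\tfrac\gamma2\|tA(x-x_k)+r(x_k,v_k)\|^2\\
&\hspace{5.5em}+\tfrac1{2\alpha}\|x-\bar x_k\|^2+\tfrac{\theta}{2\alpha t}\|x-x_k\|^2\Big\},\\
u_{k+1}&=x_{k+1}+(t-1)\Delta x_k,\qquad \bar\lambda_{k+1}=\lambda_k+\gamma t\,r(u_{k+1},v_k),\\
y_{k+1}&=\arg\min_y\Big\{g_1(y)+\langle B^*\bar\lambda_{k+1}+\nabla g_2(\bar y_k),y\rangle+\tfrac{t^2}2\|y-\bar y_k\|_M^2+\tfrac{\mu(t-1)}2\|y-y_k\|^2\Big\},\\
v_{k+1}&=y_{k+1}+(t-1)\Delta y_k,\qquad \lambda_{k+1}=\lambda_k+\gamma t\,r(u_{k+1},v_{k+1}).
\end{aligned}$$

For $\theta=0$, the two variants are exactly Algorithms 1 and 2 of [1]. The optional term with $\theta>0$ does not change the form of the $x$-subproblem.

The updates give
$$\Delta u_k=t(x_{k+1}-\bar x_k),\qquad \Delta v_k=t(y_{k+1}-\bar y_k),\qquad \lambda_{k+1}-\bar\lambda_{k+1}=\gamma tB\Delta v_k .\tag{6}$$
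Hence the optimality conditions read
$$\begin{aligned}
-p_k&\in\partial f_1(x_{k+1})+\nabla f_2(\bar x_k)+A^*\bar\lambda_{k+1},& p_k&:=\frac{\Delta u_k+\theta\Delta x_k}{\alpha t},\\
-q_k&\in\partial g_1(y_{k+1})+\nabla g_2(\bar y_k)+B^*\bar\lambda_{k+1},& q_k&:=tM\Delta v_k+\mu(v_{k+1}-y_{k+1}).
\end{aligned}\tag{7}$$
Since $r$ is affine, $\Delta\lambda_k=\gamma\big(t^2r(z_{k+1})-t(t-1)r(z_k)\big)$. Equivalently,
$$c_{k+1}=(1-a_k)c_k+a_k\lambda_k,\qquad\text{where}\quad c_k:=\lambda_k-\gamma t_k^2r(z_k).\tag{8}$$
We call $c_k$ the *anchor*.

We use the parameter conditions of [1, Theorems 1 and 2], together with $t_k\to\infty$.

**Assumption 2.** The sequence $t_k\ge1$ is nondecreasing, tends to infinity and satisfies (2). With $\nu:=\mu/\|M\|$,
$$\alpha L_f\le1,\qquad M-\gamma B^*B\succeq\frac{L_g}{t_1^2}\,\mathrm{Id},\qquad t_{k+1}^2\le t_k^2+\nu t_k .$$

### 2.2 A single-step analysis

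Fix $(z^*,\lambda^*)\in\Omega$. We need the energy of [1] with an arbitrary primal center $z=(x,y)$. Put
$$I_k=t_k^2G(z_k)+\frac1{2\gamma}\|\lambda_k-\lambda^*\|^2,$$
$$\mathcal E_k(z)=I_k+\frac1{2\alpha}\|u_k-x\|^2+\frac\theta{2\alpha}\|x_k-x\|^2+\frac{t_{k+1}^2}2\|v_k-y\|_M^2,\qquad \mathcal E_k=\mathcal E_k(z^*).$$
Also let $\ell_k=\frac12\big(L_f\|\Delta u_k\|^2+L_g\|\Delta v_k\|^2\big)$ and
$$D_k=\frac{\theta t}{2\alpha}\|\Delta x_k\|^2+\frac{1-\alpha L_f}{2\alpha}\|\Delta u_k\|^2+\frac{\mu t}2\|v_{k+1}-y_{k+1}\|^2+\frac{L_g}2\Big(\frac{t^2}{t_1^2}-1\Big)\|\Delta v_k\|^2 .$$

**Lemma 1.** *Under Assumptions 1 and 2, every $z\in\operatorname{dom}F$ satisfies*
$$\mathcal L(z_{k+1},\bar\lambda_{k+1})-\mathcal L(z,\bar\lambda_{k+1})+\frac\mu2\|y_{k+1}-y\|^2\le-\langle p_k,x_{k+1}-x\rangle-\langle q_k,y_{k+1}-y\rangle+\frac{\ell_k}{t^2}\tag{9}$$
*and*
$$\mathcal E_{k+1}(z)-\mathcal E_k(z)+D_k\le t\big(\mathcal L(z,\bar\lambda_{k+1})-F^*\big)+\Big[\frac{t_{k+2}^2-t^2}2\|v_{k+1}-y\|_M^2-\frac{\mu t}2\|v_{k+1}-y\|^2\Big].\tag{10}$$
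*The bracket in (10) is nonpositive.*

*Proof.* Convexity and the descent lemma give
$$\langle\nabla f_2(\bar x_k),x_{k+1}-x\rangle\ge f_2(x_{k+1})-f_2(x)-\tfrac{L_f}2\|x_{k+1}-\bar x_k\|^2,$$
and likewise for $g_2$. Add the subgradient inequality for $f_1$ and the strong subgradient inequality for $g_1$. By (6) and (7), this yields (9).

Now multiply (9) by $t$, and add $t(t-1)$ times (9) with $z=z_k$. Dropping a nonnegative term on the left, we get
$$\begin{aligned}
&t^2G(z_{k+1})-t(t-1)G(z_k)+\frac1\gamma\langle\bar\lambda_{k+1}-\lambda^*,\Delta\lambda_k\rangle+\frac{\mu t}2\|y_{k+1}-y\|^2\\
&\qquad+t\langle p_k,u_{k+1}-x\rangle+t\langle q_k,v_{k+1}-y\rangle\le t\big(\mathcal L(z,\bar\lambda_{k+1})-F^*\big)+\ell_k .
\end{aligned}$$
By (5), (6) and Young's inequality,
$$\frac1\gamma\langle\bar\lambda_{k+1}-\lambda^*,\Delta\lambda_k\rangle\ge\frac1{2\gamma}\Delta\|\lambda_k-\lambda^*\|^2-\frac{\gamma t^2}2\|B\Delta v_k\|^2.\tag{11}$$
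Identity (5) also gives
$$\begin{aligned}
t\langle p_k,u_{k+1}-x\rangle&=\frac1{2\alpha}\Big(\Delta\|u_k-x\|^2+\|\Delta u_k\|^2+\theta\Delta\|x_k-x\|^2+\theta(2t-1)\|\Delta x_k\|^2\Big),\\
t\langle q_k,v_{k+1}-y\rangle&=\frac{t^2}2\Big(\Delta\|v_k-y\|_M^2+\|\Delta v_k\|_M^2\Big)\\
&\quad+\frac{\mu t}2\Big(\|v_{k+1}-y\|^2+\|v_{k+1}-y_{k+1}\|^2-\|y_{k+1}-y\|^2\Big).
\end{aligned}$$
Substitute these relations and use $t(t-1)\le t_k^2$, $G\ge0$, $2t-1\ge t$ and the lower bound on $M-\gamma B^*B$. This proves (10). The bracket is nonpositive because $(t_{k+2}^2-t^2)\|M\|\le\mu t$. ∎

Taking $z=z^*$ shows that $\mathcal E_k$ is nonincreasing and $\sum_{k\ge N}D_k\le\mathcal E_N$. In particular $u_k$ and $\lambda_k$ are bounded. So are $x_k$ and $c_k$, which are obtained from them by successive convex combinations. By (4), (6) and (8),
$$\begin{gathered}
G(z_k)+\|r(z_k)\|=\mathcal O(t_k^{-2}),\qquad \|y_k-y^*\|+\|v_k-y^*\|=\mathcal O(t_k^{-1}),\\
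t_{k+1}\Delta v_k\to0,\qquad \lambda_k-\bar\lambda_k\to0 .
\end{gathered}\tag{12}$$

The main step is to use (9) a second time, with a comparison point that moves toward $z^*$. For $c\in\mathcal H$ and $T>0$, define
$$\Psi_T(z)=TG(z)+\frac1{2\gamma}\|c+\gamma Tr(z)-\lambda^*\|^2,\qquad \omega(T)=\inf_z\Psi_T(z).\tag{13}$$
Up to an additive constant, $\Psi_T/T$ is the penalty function $\mathcal L(\cdot,c)+\frac{\gamma T}2\|r(\cdot)\|^2$. Thus $\omega(T)$ is the error left after solving the penalty problem exactly.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and fix $c\in\mathcal H$, $T>0$ and $z\in\operatorname{dom}F$. Put*
$$\tilde z_k=z^*+\frac T{t_k^2}(z-z^*),\qquad \tilde\lambda=c+\gamma Tr(z).$$
*Whenever $t^2\ge T$,*
$$\frac{I_{k+1}-\Psi_T(z)}t+\frac{\mu t}2\|y_{k+1}-\tilde y_{k+1}\|^2\le-t\langle p_k,x_{k+1}-\tilde x_{k+1}\rangle-t\langle q_k,y_{k+1}-\tilde y_{k+1}\rangle+\frac{\ell_k+\delta_k}t,\tag{14}$$
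*where $\delta_k=t\|B\Delta v_k\|\,\|\lambda_{k+1}-\tilde\lambda\|+\gamma^{-1}\|\bar\lambda_{k+1}-\lambda^*\|\,\|c_{k+1}-c\|$.*

*Proof.* Since $G$ is convex and $G(z^*)=0$, we have $t^2G(\tilde z_{k+1})\le TG(z)$. Moreover, $\gamma t^2r(\tilde z_{k+1})=\tilde\lambda-c$. By (8),
$$\begin{aligned}
&t^2\big(\mathcal L(z_{k+1},\bar\lambda_{k+1})-\mathcal L(\tilde z_{k+1},\bar\lambda_{k+1})\big)\\
&\qquad\ge t^2G(z_{k+1})-TG(z)+\frac1\gamma\langle\bar\lambda_{k+1}-\lambda^*,\lambda_{k+1}-\tilde\lambda+c-c_{k+1}\rangle\\
&\qquad\ge t^2G(z_{k+1})-TG(z)+\frac1\gamma\langle\lambda_{k+1}-\lambda^*,\lambda_{k+1}-\tilde\lambda\rangle-\delta_k\\
&\qquad\ge I_{k+1}-\Psi_T(z)-\delta_k .
\end{aligned}$$
The last two steps use (6) and (5), respectively. Insert this bound into $t$ times (9) at the point $\tilde z_{k+1}$. ∎

### 2.3 Convergence analysis

The term $\frac{\mu t}2\|v_{k+1}-y_{k+1}\|^2$ in $D_k$ controls the velocity of the second block. For the first block, any one of the following conditions suffices.

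**(H1)** $\theta>0$.

**(H2)** $A$ is bounded below: $\|x\|\le C\|Ax\|$ for all $x$.

**(H3)** $\dim\mathcal X<\infty$, $\alpha L_f<1$, and for some $\lambda^\circ\in\Lambda$ the function
$$\Phi(x)=\mathcal L((x,y^*),\lambda^\circ)-F^*+\|r(x,y^*)\|^2$$
dominates a positive multiple of $\operatorname{dist}(x,X^*)^4$ on each bounded set.

Condition (H1) places no restriction on the problem. The growth condition in (H3) holds for every $A$ if $f$ is piecewise linear-quadratic. Indeed, $\Phi$ is then convex and piecewise linear-quadratic, with minimum $0$ attained exactly on $X^*$. Such functions grow quadratically away from their minimizers on bounded sets [23].

We say that a sequence $s_k\ge0$ tends to zero *in mean* if $N^{-1}\sum_{k\le N}s_k\to0$. Equivalently, its averages over the windows $[\rho N,\rho'N]$ tend to zero for one, and then for every, pair $0<\rho<\rho'$. By Kronecker's lemma and the Cauchy–Schwarz inequality, $\sum s_k^2/k<\infty$ is sufficient.

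**Lemma 3.** *Let Assumptions 1 and 2 and one of (H1)–(H3) hold, and let $\sum a_k<\infty$. Then the bounded sequence*
$$K_k=\|u_k-x_k\|+t_k\|v_k-y^*\|+t_k\|y_k-y^*\|$$
*tends to zero in mean.*

*Proof.* By Lemma 5 in the Appendix, $t_k\sim k/2$. Since $\sum k\|v_k-y_k\|^2<\infty$, the sequence $k\|v_k-y_k\|$ tends to zero in mean. Using $y_k\to y^*$ and $v_{j+1}-y_{j+1}=(t_{j+1}-1)\Delta y_j$, we also obtain
$$\|y_k-y^*\|\le C\sum_{j>k}\frac{\|v_j-y_j\|}j\le C\Big(\sum_{j>k}j\|v_j-y_j\|^2\Big)^{1/2}\Big(\sum_{j>k}j^{-3}\Big)^{1/2}=o(1/k).$$

It remains to treat $u_k-x_k$. Under (H1), we have $\sum k\|\Delta x_k\|^2<\infty$, so $\sum\|u_k-x_k\|^2/k<\infty$.

For the other two cases, note that
$$A(u_{k+1}-x^*)=\frac{\Delta\lambda_k}{\gamma t}-B(v_{k+1}-y^*),\qquad A(x_k-x^*)=r(z_k)-B(y_k-y^*).\tag{15}$$
Both right-hand sides are $\mathcal O(1/k)$. Under (H2), this gives $u_k-x_k\to0$.

Under (H3), we may assume $\theta=0$. For $x'\in X^*$, both $\mathcal E_k(x',y^*)$ and $\mathcal E_k$ converge, and hence so does $\langle u_k,x'-x^*\rangle$. (This use of energy differences follows [6, 7].) Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(X^*-x^*)$. Then $\Pi u_k$ converges. Since $x_{k+1}=(1-1/t)x_k+u_{k+1}/t$ and $\sum1/t_k=\infty$, the sequence $\Pi x_k$ has the same limit.

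Put $\hat x_k=(\mathrm{Id}-\Pi)(x_k-x^*)$ and $\hat u_k=(\mathrm{Id}-\Pi)(u_k-x^*)$. The point $y^*$ minimizes $\mathcal L((x_k,\cdot),\lambda^\circ)$, so (12) and (15) give $\Phi(x_k)=\mathcal O(k^{-2})$. Therefore $\|\hat x_k\|\le\operatorname{dist}(x_k,X^*)=\mathcal O(k^{-1/2})$. From $\hat u_{k+1}=t\Delta\hat x_k+\hat x_k$ and summation by parts,
$$\sum_{k=N}^{2N}\frac{\|\hat u_{k+1}\|^2}{t_{k+1}}=\sum_{k=N}^{2N}\langle\hat u_{k+1},\Delta\hat x_k\rangle+o(1)=-\sum_{k=N}^{2N}\langle\Delta\hat u_k,\hat x_k\rangle+o(1).$$
We have $\sum_{k=N}^{2N}\|\hat x_k\|^2=\mathcal O(1)$, and $\sum\|\Delta u_k\|^2<\infty$ because $\alpha L_f<1$. The last sum thus tends to zero by the Cauchy–Schwarz inequality. Hence $\|\hat u_k\|$, and with it $\|u_k-x_k\|$, tends to zero in mean. ∎

**Theorem 1.** *Let Assumptions 1 and 2 and one of (H1)–(H3) hold, and let $\sum a_k<\infty$. Then the anchors of Algorithm 1 converge strongly to a point $c$. With $\lambda^*=\operatorname{proj}_\Lambda c$, we have*
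$$\|\lambda_k-\lambda^*\|\to0,\qquad \mathcal L(z_k,\lambda^*)-F^*=o(1/k^2),$$
*and, with convergence in norm,*
$$k^2(Ax_k+By_k-b)\to\frac4\gamma(\lambda^*-c),\qquad k^2\big(F(z_k)-F^*\big)\to\frac4\gamma\langle\lambda^*,c-\lambda^*\rangle .\tag{16}$$

*Proof.* By (8), $\|\Delta c_k\|\le Ca_k$, so $c_k$ converges. Use its limit $c$ and $\lambda^*=\operatorname{proj}_\Lambda c$ in all the definitions above. We shall prove $I_k\to0$.

*Step 1: $I_k\to0$ in mean.* Fix $T>0$ and $z\in\operatorname{dom}F$, and let $N$ be large. Multiply (14) by $\varphi_k=\max\{0,1-|k/N-2|\}$ and sum over $k$. We claim that the resulting right-hand side tends to zero as $N\to\infty$.

By (12), $\delta_k\to0$. Also $\ell_k\to0$ in mean, because $\|\Delta u_k\|\le K_k+K_{k+1}+\|\Delta x_k\|$ and $K_k$ is bounded. Hence $\sum\varphi_k(\ell_k+\delta_k)/t_{k+1}\to0$.

For the two inner products, put
$$\xi_k=\varphi_k(x_{k+1}-\tilde x_{k+1}),\qquad \zeta_k=\varphi_kt_{k+1}^2(y_{k+1}-\tilde y_{k+1}).$$
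These vanish unless $N<k<3N$. We have $\Delta x_k=\mathcal O(1/k)$, $y_k-y^*=\mathcal O(1/k)$ and $\Delta y_k=\mathcal O(1/k^2)$. Thus, with constants depending on $z$ and $T$,
$$\xi_k=\mathcal O(1),\qquad \xi_k-\xi_{k-1}=\mathcal O(1/N),\qquad \zeta_k=\mathcal O(N),\qquad \zeta_k-\zeta_{k-1}=\mathcal O(1).$$
Write $\alpha tp_k=\Delta(u_k-x_k)+(1+\theta)\Delta x_k$. Summation by parts gives
$$\begin{aligned}
\sum_k\varphi_kt\langle p_k,x_{k+1}-\tilde x_{k+1}\rangle&=\frac1\alpha\sum_k\Big[(1+\theta)\langle\Delta x_k,\xi_k\rangle-\langle u_k-x_k,\xi_k-\xi_{k-1}\rangle\Big],\\
\sum_k\varphi_kt\langle q_k,y_{k+1}-\tilde y_{k+1}\rangle&=\sum_k\Big[\frac\mu t\langle v_{k+1}-y_{k+1},\zeta_k\rangle-\langle M(v_k-y^*),\zeta_k-\zeta_{k-1}\rangle\Big].
\end{aligned}$$
Each summand on the right has absolute value at most $C(K_k+K_{k+1})/N$, and only $N\le k\le3N$ contribute. Lemma 3 proves the claim.

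Since $\sum\varphi_k/t_{k+1}\le2N/t_N\to4$, it follows that
$$\limsup_{N\to\infty}\sum_k\frac{\varphi_kI_{k+1}}{t_{k+1}}\le4\Psi_T(z).$$
The left-hand side does not depend on $z$ or $T$. Because $\lambda^*=\operatorname{proj}_\Lambda c$, Lemma 6 in the Appendix gives $\inf_{T,z}\Psi_T(z)=0$. As $\varphi_k\ge\frac12$ on $[3N/2,5N/2]$, we conclude that $I_k\to0$ in mean.

*Step 2: $I_k\to0$.* Fix $\delta\in(0,\frac12)$, and let $j=j(k)$ minimize $I_j+K_j$ over the integers in $[(1-\delta)k,k]$. By Step 1 and Lemma 3, $I_j+K_j\to0$ as $k\to\infty$. Hence
$$\mathcal E_j(z_j)=I_j+\frac1{2\alpha}\|u_j-x_j\|^2+\frac{t_{j+1}^2}2\|v_j-y_j\|_M^2\to0 .$$
By (12), uniformly in $i$,
$$\mathcal L(z_j,\bar\lambda_{i+1})-F^*=G(z_j)+\langle\bar\lambda_{i+1}-\lambda^*,r(z_j)\rangle\le C/t_j^2 .$$
Summing (10) with center $z_j$ from $j$ to $k-1$, we obtain
$$I_k\le\mathcal E_k(z_j)\le\mathcal E_j(z_j)+\frac C{t_j^2}\sum_{i=j}^{k-1}t_{i+1}\le o(1)+C\delta,$$
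with $C$ independent of $\delta$. Therefore $I_k\to0$, which gives the first two assertions.

Finally, $t_k^2r(z_k)=(\lambda_k-c_k)/\gamma$ and $F(z_k)-F^*=G(z_k)-\langle\lambda^*,r(z_k)\rangle$. Together with $t_k\sim k/2$, these give (16). ∎

**Corollary 1.** *In Theorem 1, use Nesterov's rule and initialize $\lambda_1=c+\gamma t_1^2r(z_1)$, where $c\in\mathcal H$ is arbitrary. Then*
$$\lambda_k\to\operatorname{proj}_\Lambda c,\qquad k^2\|Ax_k+By_k-b\|\to\frac4\gamma\operatorname{dist}(c,\Lambda).$$
*For $c=0$, the limit is the least-norm multiplier $\lambda^*$, and $k^2(F(z_k)-F^*)\to-4\|\lambda^*\|^2/\gamma$.*

*Proof.* All defects vanish, so $c_k=c$ by (8). ∎

**Remark 1.** Once $c$ is fixed, the limit of $\lambda_k$ does not depend on the step sizes or on the primal starting point. Moreover, under Nesterov's rule the order $1/k^2$ of the feasibility bound in [1] is attained on every instance covered by Corollary 1, unless $c$ is already a multiplier.

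### 2.4 Rate of convergence

Under Nesterov's rule, $I_k=\Psi_{t_k^2}(z_k)$. Hence
$$\mathcal E_k\ge I_k\ge\omega(t_k^2).\tag{17}$$
We now show that this lower bound determines the polynomial rate, up to an explicit exponent. Assumption 2 forces $\nu>1$ under this rule. The Lyapunov function below is modeled on those used for the heavy ball equation in [24].

**Theorem 2.** *Let Assumptions 1 and 2 and (H2) hold. Run Algorithm 1 with $\theta=0$ and Nesterov's rule, and put $c=c_1$ and $\lambda^*=\operatorname{proj}_\Lambda c$. If*
$$0<\sigma<\sigma_0:=\min\Big\{1,\frac{2\nu-1}3\Big\},$$
*then $\mathcal E_k=\mathcal O(k^{-2\sigma})$ if and only if $\omega(T)=\mathcal O(T^{-\sigma})$ as $T\to\infty$.*

*Proof.* The forward implication follows from (17) and the monotonicity of $\omega$ (Lemma 6).

For the converse, fix $\varepsilon\in(\sigma,\sigma_0)$. Take $N$ with $t_N^2\ge2t_1^2$, and put $T=t_N^2$ and $S=\mathcal E_N$. Let $z$ be any point with $\psi:=\Psi_T(z)\le S$; the point $z_N$ is one such point. All constants below are independent of $N$ and $z$. Write
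$$e_k=y_k-y^*,\qquad w_k=v_k-y^*,\qquad \tilde e_k=\tilde y_k-y^*,\qquad \eta_k=\frac{\sqrt{\psi S}}k+\frac S{k^2}+\sqrt S\,\|\Delta v_k\| .$$

*Step 1: a priori bounds.* For $k>N$, we have $\|\tilde\lambda-\lambda^*\|+k\|\tilde e_k\|\le C\sqrt\psi$ by (4) and (13). We also have
$$\|\lambda_k-\lambda^*\|+k\big(\|e_k\|+\|w_k\|+\|u_k-x^*\|+\|x_k-\tilde x_k\|\big)+k^2\|\Delta e_k\|\le C\sqrt S .$$
This follows from the monotonicity of $\mathcal E_k$, (4), (15), (H2), and the identities
$$A(x_k-\tilde x_k)=\frac{\lambda_k-\tilde\lambda}{\gamma t_k^2}-B(e_k-\tilde e_k),\qquad \Delta e_k=\frac{w_{k+1}-e_k}t .$$
Lemma 1 gives $\sum_{k>N}k^2\|\Delta v_k\|^2\le CS$, and so
$$\sum_{k>N}\Big(\frac S{k^2}+\sqrt S\,\|\Delta v_k\|\Big)\le\frac{CS}{\sqrt N}.\tag{18}$$

*Step 2: a contracting sequence.* Let $Q=(1-\varepsilon)\mu\,\mathrm{Id}+\varepsilon^2M$ and
$$V_k=t_k^2\langle Mw_k,e_k-\tilde e_k\rangle,\qquad U_k=\frac{t_k^2}2\|e_k\|_Q^2,\qquad H_k=\mathcal E_k+\varepsilon V_k-U_k .$$
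Let $k>N$, and abbreviate $e=e_{k+1}$ and $w=w_{k+1}$. Since $t_{k+2}^2-t^2=t_{k+2}\le t+1$, inequality (10) gives
$$\Delta\mathcal E_k\le\frac t2\big[\|w\|_M^2-\mu\|w\|^2-\mu\|w-e\|^2\big]+C\eta_k .$$

In (14), the term with $p_k$ and the terms $\psi/t$, $\ell_k/t$ and $\delta_k/t$ are $\mathcal O(\eta_k)$ by Step 1. Removing $\tilde e_{k+1}$ from the two terms containing $\mu$ also costs $\mathcal O(\eta_k)$. Thus
$$t^2\langle M\Delta v_k,e-\tilde e_{k+1}\rangle\le-\frac{I_{k+1}}t-\mu t\langle w,e\rangle+\frac{\mu t}2\|e\|^2+C\eta_k .$$
Nesterov's rule gives $\Delta\big(t_k^2(e_k-\tilde e_k)\big)=tw$. Therefore $\Delta V_k=t^2\langle M\Delta v_k,e-\tilde e_{k+1}\rangle+t\langle Mw_k,w\rangle$. As $w_k=w-\Delta v_k$, we get
$$\Delta V_k\le-\frac{I_{k+1}}t+t\Big[\|w\|_M^2-\mu\langle w,e\rangle+\frac\mu2\|e\|^2\Big]+C\eta_k .$$
Using $t^2-t_k^2=t$, $t_k^2\Delta e_k=t(w-e)$ and Step 1, we further obtain
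$$\begin{aligned}
\Delta U_k&=t\Big[\langle Qe,w\rangle-\frac12\|e\|_Q^2\Big]+\mathcal O(\eta_k),\\
\frac{H_{k+1}}t&=\frac{I_{k+1}}t+t\Big[\frac12\|w\|_M^2+\varepsilon\langle Mw,e\rangle-\frac12\|e\|_Q^2\Big]+\mathcal O(\eta_k).
\end{aligned}$$
When these estimates are combined, $I_{k+1}$ cancels. The mixed terms cancel by the choice of $Q$. What remains is
$$\Delta H_k+\frac\varepsilon tH_{k+1}\le t\Big[\frac{1+3\varepsilon}2\|w\|_M^2-\mu\|w\|^2+\frac{\varepsilon(1-\varepsilon)}2\big(\varepsilon\|e\|_M^2-\mu\|e\|^2\big)\Big]+C\eta_k\le C\eta_k.\tag{19}$$
The last step uses $M\preceq(\mu/\nu)\mathrm{Id}$, $1+3\varepsilon<2\nu$ and $\varepsilon<1<\nu$.

*Step 3: return to the energy.* We have $\varepsilon<\sigma_0\le\nu/2$. Hence some $\rho\in(0,1)$ satisfies $1-\varepsilon+(1+\rho^{-1})\varepsilon^2/\nu\le\rho$. By Young's inequality and (4),
$$\varepsilon t_k^2|\langle Mw_k,e_k\rangle|+U_k\le\frac{\rho t_k^2}2\big(\|w_k\|_M^2+\mu\|e_k\|^2\big)\le\rho\,\mathcal E_k .$$
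Consequently $|H_k-\mathcal E_k|\le\rho\,\mathcal E_k+C\sqrt{\psi S}$.

Let $\pi_k=\prod_{i=2}^k(1+\varepsilon/t_i)$. Since $t_i^2/t_{i-1}^2=(1-1/t_i)^{-1}$, we have $\log(1+\varepsilon/t_i)=\varepsilon\log(t_i^2/t_{i-1}^2)+\mathcal O(i^{-2})$. Thus $\pi_k$ is comparable to $k^{2\varepsilon}$. By (19), $\pi_{k+1}H_{k+1}\le\pi_kH_k+C\pi_k\eta_k$. Sum this from $N+1$ to $n-1$, use (18), and let $\psi$ decrease to $\omega(t_N^2)$. For all $n>N$, we obtain
$$\mathcal E_n\le C\Big[\Big(\frac Nn\Big)^{2\varepsilon}+\frac1{\sqrt N}\Big]\mathcal E_N+C\sqrt{\omega(t_N^2)\,\mathcal E_N}.$$

Choose an integer $m\ge2$ with $Cm^{2\sigma-2\varepsilon}\le\frac14$, and put $s_N=N^{2\sigma}\mathcal E_N$. If $\omega(T)=\mathcal O(T^{-\sigma})$, then $s_{mN}\le\frac12s_N+C'\sqrt{s_N}$ for all large $N$. So $s_N$ is bounded along a geometric progression. Since $\mathcal E_k$ is nonincreasing, the whole sequence $s_N$ is bounded. ∎

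**Corollary 2.** *In the setting of Theorem 2, suppose that for some $\kappa>0$ and $q\ge2$,*
$$F^*-d(\lambda)\ge\kappa\operatorname{dist}(\lambda,\Lambda)^q\qquad\text{whenever }\|\lambda-c\|\le\|\lambda^*-c\| .$$
*If $0<\sigma<\sigma_0$ and $\sigma\le1/(q-1)$, then*
$$\|\lambda_k-\lambda^*\|=\mathcal O(k^{-\sigma}),\qquad \|y_k-y^*\|=\mathcal O(k^{-1-\sigma}),\qquad \mathcal L(z_k,\lambda^*)-F^*=\mathcal O(k^{-2-2\sigma}).$$

*Proof.* In formula (21) of the Appendix, only points of this ball give positive values. For them, $\|\lambda^*-c\|^2-\|\lambda-c\|^2\le2\|\lambda^*-c\|\operatorname{dist}(\lambda,\Lambda)$. Hence $\omega(T)\le\max_{s\ge0}(Cs-\kappa Ts^q)=\mathcal O(T^{-1/(q-1)})$. Apply Theorem 2 and (4). ∎

**Remark 2.** If the spaces are finite-dimensional and $f,g$ are piecewise linear-quadratic, then so is $-d$ [25, Theorem 11.14], and we may take $q=2$. For $\nu\ge2$, every $\sigma<1$ is then allowed. The elastic net and least absolute deviation models in [1] are of this type and have $A=\mathrm{Id}$.

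### 2.5 Reduction to accelerated linearized ALM

**Strongly convex case.** With $\mathcal X=\{0\}$, variant II is Algorithm 4 of [1] for $\min\{g(y):By=b\}$. Condition (H2) is automatic. Theorems 1 and 2 therefore apply to this unmodified method for every bounded operator $B$.

**Convex case.** With $B=0$ and an auxiliary strongly convex $g$, the $(x,\lambda)$-updates for $\theta=0$ are Algorithm 3 of [1]. Condition (H3) covers every solvable linear program in standard form. With Nesterov's rule and $c=0$, this method thus converges to the least-norm dual solution. For a general convex $f$, the same conclusion holds with any $\theta>0$.

### 2.6 Parameter considerations

For both variants, the choices
$$\alpha L_f\le1,\qquad \beta\mu\ge3,\qquad \beta\gamma\|B\|^2\le\tfrac12,\qquad t_1^2\ge2\beta L_g\tag{20}$$
give $\nu\ge2$ and $M-\gamma B^*B\succeq(2\beta)^{-1}\mathrm{Id}$. Inequality (2) implies $t_{k+1}\le t_k+1\le2t_k$. Hence Assumption 2 holds for every nondecreasing unbounded sequence $t_k\ge1$ satisfying (2). In particular, Nesterov's rule with $\sigma_0=1$ is available for every problem.

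## 3 Nesterov's Second Scheme and Nonsummable Defects

### 3.1 Formulation of the example

The *second scheme* [1, Algorithms 5 and 6] is obtained from (7) by taking $\theta=0$, evaluating $\partial f_1$ at $u_{k+1}$ and $\partial g_1$ at $v_{k+1}$, and deleting $\mu(v_{k+1}-y_{k+1})$ from $q_k$. All other relations, including (8), are unchanged.

Our example leads the multipliers along a curve that converges weakly to zero, an idea due to Hundal [26]. We use the Gaussian curve with harmonic steps of Bauschke and Tung [8, 27]. The operator $B$ is chosen inductively, so the orbit never has to be computed.

Let $s_0=0$ and $s_i=1+\frac12+\dots+\frac1i$. The functions $\Gamma_i(s)=(4/\pi)^{1/4}e^{-2(s-s_i)^2}$ in $L^2(\mathbb R)$ satisfy
$$\langle\Gamma_i,\Gamma_j\rangle=e^{-(s_i-s_j)^2},\qquad \Gamma_i\rightharpoonup0 .$$
Let $\mathcal H$ be their closed linear span. Put
$$n_0=\Gamma_0,\qquad n_i=\Gamma_i-\rho_i\Gamma_{i-1},\qquad \rho_i=e^{-1/i^2}\quad(i\ge1).$$
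Then $\|n_i\|\le1$, and $\langle n_i,\Gamma_j\rangle\ge0$ whenever $j\ge i-1$.

Take $\mathcal X=\mathcal H$, $\mathcal Y=\ell^2(\mathbb N_0)$, $A=\mathrm{Id}$, $b=0$ and $f_2=g_2=0$. With $\iota$ denoting the indicator function, let
$$f_1=\iota_{\{0\}},\qquad g_1=\frac\mu2\|\cdot\|^2+\iota_{\ell^2_+},\qquad By=\sum_{i\ge0}\tau_i\,y^{(i)}n_i .$$
Here $\mu=3/\beta$, and the weights satisfy $\tau_i\ge0$ and $\beta\gamma\tau_i^2\le2^{-i-2}$. Then (20) holds with $L_f=1/\alpha$ and $L_g=1/(2\beta)$. The unique solution is $z^*=0$, and
$$\Lambda=\{\lambda:B^*\lambda\in\ell^2_+\}=\{\lambda:\langle n_i,\lambda\rangle\ge0\text{ whenever }\tau_i>0\}.$$
We start from $z_1=0$ and $\lambda_1=\Gamma_0$. In both schemes, $x_k=u_k=0$ for all $k$.

### 3.2 A single-step analysis

We treat two cases together.

- **Case (a):** the first scheme with $\sum a_k=\infty$. Put $m_k=c_k$.
- **Case (b):** the second scheme. Put $m_k=\lambda_k$.

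In both cases $m_1=\Gamma_0$.

**Lemma 4.** *Let $t_k\ge1$ be nondecreasing and unbounded and satisfy (2). In both cases, $\lambda_k$ is bounded, and:*

1. *if $\tau_i>0$, then $\liminf_k\langle n_i,\lambda_k\rangle\ge0$ and $\liminf_k\langle n_i,m_k\rangle\ge0$;*
2. *for every $p\in\Lambda$, the sequence $\langle p,m_k\rangle$ is nondecreasing;*
3. *for fixed $k$, the point $m_k$ depends continuously on $(\tau_i)\in\ell^2$.*

*Proof.* In both schemes, the optimality condition for the second block implies
$$B^*\bar\lambda_{k+1}+tM\Delta v_k+\mu v_{k+1}\in\ell^2_+ .$$
In case (a), Section 2.2 shows that $\lambda_k$ is bounded, $v_k\to0$ and $t\Delta v_k\to0$.

In case (b), the displayed vector is orthogonal to $v_{k+1}$. Take its inner product with $tv_{k+1}$, and use (5), (11) with $\lambda^*=0$, and (20). We find that $\frac1{2\gamma}\|\lambda_k\|^2+\frac{t_{k+1}^2}2\|v_k\|_M^2$ decreases at step $k$ by at least $\frac{t^2}{4\beta}\|\Delta v_k\|^2$. The same three facts follow.

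The $i$-th coordinate of the displayed vector, together with (6), now gives $\liminf_k\langle n_i,\lambda_k\rangle\ge0$ when $\tau_i>0$. In case (a), this passes to $c_k$ by (8), because $\sum a_k=\infty$. This proves 1.

In case (a), $\Delta m_k=a_k\gamma t_k^2By_k$ with $y_k\in\ell^2_+$. In case (b), $\Delta m_k=\gamma tBv_{k+1}$ with $v_{k+1}\in\ell^2_+$. Since $B^*p\in\ell^2_+$, assertion 2 follows.

Finally, each step minimizes over $\ell^2_+$ a quadratic with Hessian at least $\mu\,\mathrm{Id}$. Its coefficients depend norm-continuously on $B$ and on the earlier iterates, and hence so does its minimizer. The map $(\tau_i)\mapsto B$ is nonexpansive into the operator norm. Induction on $k$ proves 3. ∎

### 3.3 Convergence analysis

**Theorem 3.** *Fix $\alpha,\beta,\gamma>0$, $\theta\ge0$, either variant, and a nondecreasing unbounded sequence $t_k\ge1$ satisfying (2). Consider either the first scheme with $\sum a_k=\infty$ or the second scheme. There is a problem (1) satisfying Assumptions 1 and 2, with $A=\mathrm{Id}$ and $\Omega=\{0\}$, and an initialization such that*
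$$\lambda_k\rightharpoonup0,\qquad \limsup_{k\to\infty}\|\lambda_k\|\ge\tfrac12e^{-\pi^2/6}.$$

*Proof.* Put $\chi_j=\frac12\prod_{i=1}^j\rho_i$, so that $\chi_j\ge\frac12e^{-\pi^2/6}$. Let $(\mathrm P_j)$ be the problem of Section 3.1 with weights $\tau_0,\dots,\tau_j,0,0,\dots$. We choose positive weights and indices $k_0<k_1<\cdots$ so that the iterates for $(\mathrm P_j)$ satisfy
$$\langle\Gamma_i,m_{k_i}\rangle>\chi_i\qquad(0\le i\le j).$$
For $j=0$, take $k_0=1$ and any allowed $\tau_0>0$.

Suppose the choices are made up to $j-1$. By part 3 of Lemma 4, we can take $\tau_j>0$ so small that the inequalities for $i\le j-1$ persist for $(\mathrm P_j)$. The vector $\Gamma_{j-1}$ is a multiplier of $(\mathrm P_j)$, and $\Gamma_j=n_j+\rho_j\Gamma_{j-1}$. Parts 1 and 2 of Lemma 4 give
$$\liminf_{k\to\infty}\langle\Gamma_j,m_k\rangle\ge\rho_j\langle\Gamma_{j-1},m_{k_{j-1}}\rangle>\chi_j .$$
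So a suitable $k_j>k_{j-1}$ exists.

Now use all the weights. Letting $j\to\infty$ and applying part 3 of Lemma 4, we get $\|m_{k_i}\|\ge\langle\Gamma_i,m_{k_i}\rangle\ge\chi_i$ for every $i$. This is the desired lower bound in case (b). In case (a), relation (8) and $\sum a_k=\infty$ give $\limsup\|c_k\|\le\limsup\|\lambda_k\|$, so the bound holds there too.

If $\lambda\in\Lambda$, then $\phi_i=\langle\Gamma_i,\lambda\rangle$ satisfies $\phi_0\ge0$ and $\phi_i\ge\rho_i\phi_{i-1}$. Hence $\phi_j\ge e^{-\pi^2/6}\phi_i\ge0$ for $j>i$. As $\phi_j\to0$, all $\phi_i$ vanish, and so $\Lambda=\{0\}$. By part 1 of Lemma 4, every weak cluster point of the bounded sequence $\lambda_k$ lies in $\Lambda$. Therefore $\lambda_k\rightharpoonup0$. ∎

Theorems 1 and 3 together give the following criterion.

**Corollary 3.** *Fix the parameters as in Theorem 3. Consider all problems satisfying Assumptions 1 and 2, restricted to those with $A$ bounded below if $\theta=0$. The multipliers of the first scheme converge strongly for all these problems and all initializations if and only if $\sum a_k<\infty$. No sequence $t_k$ gives this guarantee for the second scheme.*

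**Remark 3.** The second scheme can miss the nearest multiplier already on the real line. Minimize $2y^2+\iota_{[0,\infty)}(y)$ subject to $y=0$, so that $\Lambda=[0,\infty)$. Use variant I and Nesterov's rule with $\beta=\gamma=1$, $y_1=0$ and $\lambda_1=-1$. The second scheme reads
$$v_{k+1}=\max\Big\{0,\frac{tv_k-\lambda_k}{2t+4}\Big\},\qquad \lambda_{k+1}=\lambda_k+tv_{k+1}.$$
As $t_1\to\infty$, we have $(\lambda_2,\lambda_3,\lambda_4)\to(-\frac12,0,\frac14)$. Since $\lambda_k$ is nondecreasing, for large $t_1$ it stays above $\frac15$ from $k=4$ on. With the same data, the first scheme gives $\lambda_k\to0$ by Corollary 1.

## 4 Connections to existing accelerated methods

We apply Corollary 3 to the first scheme with several standard rules.

**Example 1 (Nesterov and Beck–Teboulle rule [2, 3]).** Here $a_k=0$, and the multipliers converge strongly to $\operatorname{proj}_\Lambda c_1$. By contrast, the iterates of FISTA under the same rule may converge only weakly [8].

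**Example 2 (Tseng rule [4]).** For $t_k=(k+1)/2$, we have $a_k=(k+1)^{-2}$, so the multipliers converge strongly. The anchor moves, and its limit depends on the orbit.

**Example 3 (Chambolle–Dossal rule [5]).** For $t_k=1+(k-1)/(s-1)$ with $s>3$, we have $a_k\sim(s-3)/k$. Strong convergence can fail. These are the rules traditionally used to obtain convergence of iterates [5, 10].

**Example 4 (He–Huang–Fang rule [1]).** Let
$$t_{k+1}=\min\Big\{\tfrac12\big(1+\sqrt{1+4t_k^2}\big),\ \sqrt{t_k^2+\nu t_k}\Big\}.$$
If $\nu>1$, the first entry is eventually the smaller one, and then $a_k=0$. If $\nu\le1$, the second entry is used, $t_k$ grows linearly, and $a_k=(t_{k+1}-\nu t_k)/t_k^2$. This is $\mathcal O(k^{-2})$ for $\nu=1$ and at least $(1-\nu)/t_k$ for $\nu<1$. Thus the defects are summable exactly when $\nu\ge1$. This means $\beta\mu\ge1+\beta\gamma\|B\|^2$ in variant I, and $\beta\mu\ge1$ in variant II.

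## 5 Conclusions

The two families of accelerated linearized ADMMs have the same rate bounds but different dual behavior. With summable defects, the first family converges strongly to the multiplier nearest to its limiting anchor, and Nesterov's rule lets the user choose that anchor. With nonsummable defects, or with the second family, strong convergence can fail.

Our results have two limits. For the unmodified method ($\theta=0$), the selection theorem requires (H2) or (H3), and we make no claim without them. We also do not claim that the exponent $\sigma_0$ in Theorem 2 is optimal.

## Appendix: Technical Lemmas

**Lemma 5.** *Let $t_k\ge1$ satisfy (2). Then $t_{k+1}\le t_k+1$. If $\sum a_k<\infty$, then $t_k/k\to\frac12$.*

*Proof.* From $(t_{k+1}-\frac12)^2=(1-a_k)t_k^2+\frac14$, we get
$$(1-a_k)t_k+\frac12\le t_{k+1}\le t_k+\frac12+\frac1{8t_k}.$$
The upper bound gives the first claim. Iterating the lower bound gives $t_k\ge\frac{k-N}2\big(1-\sum_{i\ge N}a_i\big)$ for $k\ge N$. So $\liminf t_k/k\ge\frac12$ when the defects are summable. In particular $t_k\to\infty$, and the upper bound then gives $\limsup t_k/k\le\frac12$. ∎

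The next lemma is the classical duality between quadratic penalization and Tikhonov regularization.

**Lemma 6.** *Let Assumption 1 hold and let $\lambda^*=\operatorname{proj}_\Lambda c$. Then*
$$\omega(T)=\max_{\lambda\in\mathcal H}\Big\{\frac{\|\lambda^*-c\|^2-\|\lambda-c\|^2}{2\gamma}-T\big(F^*-d(\lambda)\big)\Big\}.\tag{21}$$
*Moreover, $\omega$ is nonnegative and nonincreasing, and $\omega(T)\to0$ as $T\to\infty$.*

*Proof.* Expanding the square in (13) gives
$$\Psi_T(z)=\frac{\|\lambda^*-c\|^2}{2\gamma}+T\Big(\mathcal L(z,c)+\frac{\gamma T}2\|r(z)\|^2-F^*\Big).$$
The penalty is finite and continuous, so Fenchel–Rockafellar duality [28, Theorem 15.23] gives
$$\inf_z\Big\{\mathcal L(z,c)+\frac{\gamma T}2\|r(z)\|^2\Big\}=\max_\lambda\Big\{d(\lambda)-\frac{\|\lambda-c\|^2}{2\gamma T}\Big\}.$$
This proves (21). Nonnegativity follows from (13), and monotonicity from $d\le F^*$.

Let $\lambda^T$ attain the maximum in (21). Since $\omega(T)\ge0$, we have $\|\lambda^T-c\|\le\|\lambda^*-c\|$ and $F^*-d(\lambda^T)=\mathcal O(1/T)$. The function $d$ is weakly upper semicontinuous, so every weak cluster point of $\lambda^T$ as $T\to\infty$ lies in $\Lambda$. Hence $\liminf_{T\to\infty}\|\lambda^T-c\|\ge\|\lambda^*-c\|$, and (21) gives $\omega(T)\to0$. ∎
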